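# Resilient Consensus on $(F+1)$-Robust Graphs under $F$-Local Byzantine Attacks from a Private Attack-Free Start and Key Erasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies resilient consensus when agents choose their in-neighbors from a candidate graph. Gao et al. obtained consensus on undirected $(F+1)$-robust graphs under $F$-local Byzantine attacks. They suppose that the initial time is attack-free, that every attack is detected, and that detections are reliably broadcast. We remove the last two suppositions. Instead, the agents exchange private random numbers over all candidate links in the initial step, unobserved by the adversary, and erase most of them before the attack begins. No keys are distributed in advance, and afterwards one in-neighbor per step suffices. Consensus under $F$-local attacks is then reached on every $(F+1)$-robust graph, directed or not. For any number of attackers, the exact average of all initial states is reached in finite time if the normal agents are strongly connected and every attacker has a normal out-neighbor. This condition is also necessary. The guarantees hold almost surely with real-valued packets, and with arbitrarily small failure probability for quantized states and finite packets. Finally, $F$-robustness is insufficient for every protocol, and without erasure even $2F$-robustness is insufficient.

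## I. Introduction

A multi-agent system (MAS) coordinates through local messages, so a few captured agents can mislead the whole network. Byzantine agents are especially harmful because they may collude and send different data to different neighbors. A central question is how much network redundancy is needed to withstand them [2].

Existing defenses fall into three groups. Filtering methods discard extreme values. For scalar states, the weighted mean-subsequence-reduced (W-MSR) algorithm tolerates $F$ Byzantine in-neighbors per agent on $(2F+1)$-robust graphs [3]. This parallels the classical connectivity bound $2F+1$ [4]. Detection methods use two-hop information to isolate attackers [5]–[7]. With correct detection, a strongly connected normal subgraph suffices for averaging [7]. The detectors of [7], however, concern attackers that send identical messages to all neighbors, and they need secure sharing of verdicts or additional local redundancy. Authentication methods also lower the connectivity requirement, but they start from keys distributed beforehand [8], [9].

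The closest work is the active secure neighbor selection (ASNS) strategy of Gao et al. [1]. Its main theorem gives resilient consensus on an undirected $(F+1)$-robust candidate graph, under $F$-local attacks that spare the initial time, with as few as one in-neighbor per agent. Two limitations remain. First, every attack must be detected and announced to all agents, after which a leader is chosen and an eigenvector of a network-wide matrix is computed. Second, the graph condition is only sufficient, and the attack can change the consensus value.

We address both limitations with a certified neighbor selection (CNS) strategy. It needs an attack-free, unobserved initial exchange over all candidate links, private randomness, and erasure. Under these assumptions, the contributions are as follows.

1. CNS achieves resilient consensus under $F$-local attacks on every $(F+1)$-robust digraph. It uses no assumed detector, broadcast channel, leader, prior keys or knowledge of the global topology. After the initial step, one in-neighbor per step suffices.
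2. We give a necessary and sufficient condition for recovering the exact initial average, with no bound on the number of attackers. The graph and attack conditions of [1] imply it, and then $(F+3)N$ steps suffice for $N$ agents. When all candidates are selected, the settling time is optimal for each graph and attack set.
3. We show that robustness $F+1$ cannot be lowered, and that without erasure no protocol succeeds on all $2F$-robust graphs.

Several ingredients are borrowed. Authentication for many receivers goes back to [10], and checking a polynomial at secret points is used in information checking [11]. Erasing a key after use is the principle of forward security [12]. A safe period after deployment is exploited for sensor-network keys in [13], [14], and keys dealt by an intermediate node to its neighbors appear in [15]. One lower bound adapts the covering argument of [16]. The step that appears to be new is to certify *differences* of neighboring keys and then erase the keys. A single local exchange then yields certificates that distant agents can verify and that even their author cannot alter later.

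Section II fixes notation, and Section III states the problem. Section IV presents the strategy, its analysis and the lower bounds. Section V gives an example and comparisons, and Section VI concludes.

## II. Preliminaries

Let $\mathbb V=\{1,\dots,N\}$ with $N\ge2$, and let $F\ge1$ be an integer. Following [1], the digraph $\mathcal G_{pre}$ of all links that may be activated is called the *pre-discriminative graph*. Agent $i$ has the set $N_i\subseteq\mathbb V\setminus\{i\}$ of candidate in-neighbors, and $d_i=|N_i|$. An undirected graph has every link in both directions.

A *source component* of a digraph is a strongly connected component with no entering edge. Every vertex is reachable from a source component. The all-ones vector is $\mathbf 1$, and $R[w,\cdot]$ is row $w$ of a matrix $R$.

| Symbol | Meaning |
|---|---|
| $\bar{\mathcal B}$ | agents that are captured at some time |
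| $\bar{\mathcal A}$ | normal agents, $\mathbb V\setminus\bar{\mathcal B}$, assumed nonempty |
| $\mathcal G_{\mathcal A}$ | subgraph of $\mathcal G_{pre}$ induced by $\bar{\mathcal A}$ |
| $\Xi(0)$ | convex hull of all $N$ initial states |
| $\bar x$ | average of all $N$ initial states |

## III. Problem Formulation

### A. System Model

Agent $i$ knows $N$, its index, $N_i$ and its initial state $x_i(0)\in\mathbb R^n$. In step $k=0,1,\dots$, it offers packets to its candidate out-neighbors and selects a subset of $N_i$. It receives the packets of the selected agents, knowing the sender of each, and computes its memory for time $k+1$. Our strategy updates the state by

$$x_i(k+1)=x_i(k)+\epsilon\big(y_i(k+1)-x_i(k)\big),\qquad \epsilon\in(0,1],\tag{1}$$

where $y_i$ is a locally computed target. In the lower bounds, a *protocol* is any rule for packets, selections and states, possibly using independent private randomness. All protocols and attack strategies are measurable.

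**Definition 1** (Robustness [3]). A nonempty set $U\subseteq\mathbb V$ is *$r$-reachable* if $|N_i\setminus U|\ge r$ for some $i\in U$. The graph is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable.

We call a nonempty set *closed* if it is not $(F+1)$-reachable. Thus $(F+1)$-robustness says that any two closed sets intersect.

### B. Attack Model

The adversary has unlimited computing power and knows the graph, the protocol and all initial states. It may capture agents adaptively. On capture, it reads the agent's current memory and controls all its later packets, which may differ between receivers or be omitted. The attack is *$F$-local* if $|N_i\cap\bar{\mathcal B}|\le F$ for every $i\in\mathbb V$.

**Assumption 1** (Private attack-free start). The adversary neither acts nor listens during step $0$. From time $1$ on, it may capture agents and hears every packet offered in the network.

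**Assumption 2** (Randomness and erasure). Agents can draw independent private random numbers. Data that an agent erases in step $0$ are not revealed by its capture.

**Remark 1.** An attack-free initial time is part of [1, Assumption 1]. Here it also excludes eavesdropping, and Assumption 2 is an addition. In return, detection is no longer assumed. The test in [1, Eq. (4)] recomputes a sender's state from two-hop entries supplied by that sender, so a sender that also falsifies these entries can pass it. Our adversary may falsify every field.

**Definition 2** (Resilient consensus). Resilient consensus is achieved if, for all $i,j\in\bar{\mathcal A}$, we have $\|x_i(k)-x_j(k)\|\to0$ (agreement) and $x_i(k)\in\Xi(0)$ for all $k$ (safety).

The set $\Xi(0)$ is the invariant set in the analysis of [1], where all agents are also uncompromised at time $0$. Our objective is resilient consensus with at most $m$ selected in-neighbors per agent in each step $k\ge1$, for any budget $m\ge1$.

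## IV. Main Results

The defense has two parts. Every agent certifies its neighborhood in step $0$, and the certificates are then collected through neighbor selection. We treat these in turn and then prove the lower bounds.

### A. Construction of Neighborhood Certificates

Certificates are polynomials over a field $\mathbb K$, in one of two modes.

- In the *real mode*, $\mathbb K=\mathbb R$ and random entries are standard Gaussian.
- In the *finite mode*, $\mathbb K=\mathbb F_p$ for a prime $p$ and random entries are uniform. The coordinates of the initial states belong to a known set of at most $p$ values, encoded in $\mathbb F_p$.

Certificates are indexed by a set $\Sigma$ of *slots*, and slot $(u,s)$ is owned by agent $u$. The *averaging version* of CNS uses $\Sigma=\mathbb V\times\{0\}$. The *quorum version* uses $\Sigma=\mathbb V\times\{0,\dots,N\}$. The certificate of $(u,0)$ is the *record* of $u$. For $s\ge1$, the certificate of $(u,s)$ is a *token*, which $u$ releases when it has learned $x_s(0)$. Put

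$$L=N+N\big(1+n+N(1+|\Sigma|)\big).$$

**Algorithm 1** (Certificate construction by agent $u$ in step $0$).

1. Draw a *pad* $R_u$, a matrix of independent random entries with rows indexed by $\mathbb V$ and columns by $\{*\}\cup\Sigma$.
2. Offer $(x_u(0),R_u)$, and receive $(x_z(0),R_z)$ from every $z\in N_u$.
3. Form the polynomial $\mu_{(u,0)}$ whose coefficient vector has one block for each $z\in\mathbb V$. The block is $(1,x_z(0),R_z-R_u)$ if $z\in N_u\cup\{u\}$, and zero otherwise. Put $\mu_{(u,s)}=0$ for $s\ge1$.
4. For each slot $\sigma$ owned by $u$, compute by interpolation the polynomial $c_\sigma(t)=t^N\mu_\sigma(t)+\tau_\sigma(t)$ with $\deg\tau_\sigma<N$ and
$$c_\sigma\big(R_u[w,*]\big)=R_u[w,\sigma]\quad\text{for all }w\in\mathbb V.\tag{2}$$
5. Keep these certificates and the row $R_u[u,\cdot]$. Erase all other pad data, including the received pads.

Each certificate has degree less than $L$. The interpolation is uniquely solvable on the event $\mathcal D$ that, for every $u$, the $N$ points $R_u[w,*]$ are distinct. The complement of $\mathcal D$ counts as a failure.

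Agent $i$ maintains the set $K_i$ of agents named in the records it holds. For each $u\in K_i$, it stores the recorded value of $x_u(0)$ and a key $\kappa_i(u)$. It starts from $\kappa_i(i)=R_i[i,\cdot]$ and its own record. When a record of $u\in K_i$ names a new agent $z$, it sets

$$\kappa_i(z)=\kappa_i(u)+(R_z-R_u)[i,\cdot],\tag{3}$$

reading the difference from that record. As long as all its records are genuine, $\kappa_i(z)=R_z[i,\cdot]$.

An entry $(\sigma,c)$ with $\sigma$ owned by $u$ *passes the test* of agent $i$ if

$$u\in K_i,\qquad \deg c<L,\qquad c\big(\kappa_i(u)[*]\big)=\kappa_i(u)[\sigma].\tag{4}$$

Certificates will travel along normal paths, which the next proposition provides. Its undirected connectivity statement is [1, Proposition 1].

**Proposition 1.** Let $\mathcal G_{pre}$ be $(F+1)$-robust and the attack $F$-local. Then $\mathcal G_{\mathcal A}$ has a unique source component $S$, which is closed and meets every closed set. If $\mathcal G_{pre}$ is undirected, then $\mathcal G_{\mathcal A}$ is connected and every agent has a normal neighbor.

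*Proof.* All in-neighbors outside a source component of $\mathcal G_{\mathcal A}$ lie in $\bar{\mathcal B}$, so the component is closed. Since any two closed sets intersect, it is unique and meets every closed set. In the undirected case, uniqueness means connectivity.

For any $i$, the set $\mathbb V\setminus\{i\}$ is closed because $F\ge1$. Hence $\{i\}$ is not closed, so $d_i\ge F+1$ and $i$ has a normal in-neighbor. ∎

### B. Design of the Certified Neighbor Selection Strategy

Agent $i$ keeps an ordered list $\Lambda_i$ of entries $(\sigma,c)$, at most one per slot. In the averaging version, its target $y_i$ is the mean of the stored values $x_s(0)$ over $s\in K_i$.

In the quorum version, the agents also know $F$. Let $J_i$ be the set of $s\in K_i$ for which there is a closed set $U$ such that $\Lambda_i$ contains the slots $(u,0)$ and $(u,s)$ for all $u\in U$. The target is the mean over $J_i$, or $x_i(0)$ if $J_i$ is empty.

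The set $J_i$ is easy to compute because the record of $u$ lists $N_u$. Start with all $u$ for which both slots are held, and repeatedly delete a member with more than $F$ in-neighbors outside the current set. A closed subset exists exactly when the result is nonempty.

**Algorithm 2** (CNS at agent $i$). At the end of step $0$, put the own record in $\Lambda_i$, so that $K_i=N_i\cup\{i\}$, and execute lines 4 and 5. In every step $k\ge1$, do the following.

1. Offer $\Lambda_i$.
2. Select the next $m$ non-isolated candidates in a fixed cyclic order of $N_i$, or all of them if fewer remain. In the averaging version, select nobody once $K_i=\mathbb V$.
3. Read each received list in order, skipping slots already in $\Lambda_i$. If an entry passes (4), *accept* it: append it to $\Lambda_i$ and, if it is a record, extend $K_i$ using (3). If an entry fails, or the packet is missing or malformed, isolate the sender permanently and discard the rest of its packet.
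4. In the quorum version, append the token $((i,s),c_{(i,s)})$ for every $s\in K_i$, unless this slot is already listed.
5. Compute $y_i(k+1)$ and apply (1).

Isolation is a local decision and is never announced. We say that a slot *opens* when its owner puts the certificate from Algorithm 1 in its list or is captured. Define

$$\delta=0\ \text{ in the real mode},\qquad \delta=3N^2L/p\ \text{ in the finite mode}.$$

The following lemma reduces every Byzantine attack to withholding or delaying genuine certificates.

**Lemma 1.** Under Assumptions 1 and 2, for either version, any graph and any adversary, the following event $\mathcal E$ has probability at least $1-\delta$: the event $\mathcal D$ holds, and whenever an uncaptured agent accepts $(\sigma,c)$, the slot $\sigma$ is open and $c=c_\sigma$.

*Proof.* Condition on the adversary's own random choices, and fix an agent $w$. We bound the probability that $\mathcal D$ holds and $w$ accepts wrongly while uncaptured.

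*Step 1: change of variables.* Let $Y$ consist of the differences $R_u-R_w$ for $u\ne w$ and all rows of $R_w$ except row $w$. Write $\alpha=R_w[w,*]$ and $\beta_\sigma=R_w[w,\sigma]$. The map from the pads to $(Y,\alpha,\beta)$ is linear and invertible. Hence this triple is uniform in the finite mode and has a density in the real mode.

The variable $Y$ determines every $\mu_\sigma$ and every row $v\neq w$ of every pad. For a slot $\sigma$ owned by $u$,

$$R_u[w,*]=\alpha+a_u,\qquad R_u[w,\sigma]=\beta_\sigma+b_\sigma,$$

where $a_u$ and $b_\sigma$ are functions of $Y$. In particular, $\mathcal D$ depends only on $(Y,\alpha)$.

Let $h_u(t)=\prod_{v\ne w}(t-R_u[v,*])$. Let $g_\sigma$ be the unique polynomial that satisfies the $N-1$ conditions of (2) for the rows $v\ne w$ and differs from $t^N\mu_\sigma$ by a polynomial of degree at most $N-2$. Both are determined by $Y$. On $\mathcal D$,

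$$c_\sigma=g_\sigma+\gamma_\sigma h_u,\tag{5}$$

where $\gamma_\sigma$ is the coefficient of $t^{N-1}$ in $c_\sigma$. The remaining condition of (2) reads

$$\beta_\sigma+b_\sigma=g_\sigma(\alpha+a_u)+\gamma_\sigma h_u(\alpha+a_u),$$

and $h_u(\alpha+a_u)\ne0$ on $\mathcal D$. So for fixed $(Y,\alpha)$ in $\mathcal D$, the map $\beta\mapsto\gamma$ is an affine bijection.

Now let $E$ be a measurable set of triples $(Y,\alpha,\gamma)$. In the finite mode, the probability of $\mathcal D\cap\{(Y,\alpha,\gamma)\in E\}$ is at most the fraction of all triples that lie in $E$. In the real mode, it is zero if $E$ is Lebesgue null, by Fubini's theorem.

*Step 2: a reference run.* Define the certificates by (5), and modify the execution from time $1$ on as follows. Agent $w$ lets an entry $(\sigma,c)$ pass exactly when the owner of $\sigma$ is in $K_w$, the slot is open, and $c=c_\sigma$. The run ends if $w$ is captured. All other agents still use (4).

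This run never consults the keys of $w$. The rows kept by the other agents are determined by $Y$, and by Assumptions 1 and 2 no other pad data are accessible. The run therefore has three properties.

- It is a function of $(Y,\gamma)$.
- Until a slot $\sigma$ opens, its packets and decisions do not depend on $\gamma_\sigma$.
- Agent $w$ rejects fewer than $N$ entries in it, since each rejection isolates a candidate.

*Step 3: comparison.* While the real and reference runs agree, $w$ holds only genuine records. Its keys are then correct, and by (2) the real test passes every entry that the reference test passes. The runs thus agree up to the first wrong acceptance by $w$. That acceptance concerns an entry $(\sigma,c)$, with owner $u$, that is rejected in the reference run and satisfies

$$\deg c<L,\qquad c(\alpha+a_u)=c_\sigma(\alpha+a_u).$$

There are two cases.

**Case 1)** $c\ne c_\sigma$. Then $\alpha+a_u$ is a root of a nonzero polynomial of degree less than $L$. So $\alpha$ lies in a set of at most $NL$ points determined by $(Y,\gamma)$.

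**Case 2)** $c=c_\sigma$ and $\sigma$ is not yet open. Then $\gamma_\sigma$ is the coefficient of $t^{N-1}$ in an entry rejected before $\sigma$ opens. So $\gamma_\sigma$ lies in a set of at most $N$ points determined by $Y$ and the other coordinates of $\gamma$.

Taking all slots into account, these triples form a null set in the real mode and a fraction at most $(NL+N|\Sigma|)/p$ in the finite mode. Apply Step 1 and sum over $w$. Finally, $\mathcal D$ fails with probability $0$ in the real mode and at most $N^3/p$ in the finite mode. Since $N\le L$ and $|\Sigma|\le L$, the total is at most $\delta$. ∎

Next we check that normal agents can always verify each other's lists.

**Proposition 2.** On $\mathcal E$, all initial values stored by normal agents are true, and safety holds. Moreover, let $i$ and $j\in N_i$ be normal.

(a) Agent $i$ never isolates $j$. If it selects $j$ in step $k$, then $\Lambda_j(k)\subseteq\Lambda_i(k+1)$ and $K_j(k)\subseteq K_i(k+1)$.

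(b) Until it stops selecting, $i$ selects $j$ at least once in every $\lceil d_i/m\rceil$ consecutive steps.

*Proof.* Accepted records are genuine, so all targets lie in $\Xi(0)$. Safety follows from (1).

For (a), use induction along $\Lambda_j(k)$. The owner of an entry is either $j$, which is in $K_i$ from the start, or an agent named in an earlier record of that list. By induction, $i$ already holds this earlier record. Hence $i$ has the correct key for the owner, and the entry is either skipped as already held or accepted by (2).

For (b), at most $d_i-1$ candidates precede $j$ in the cyclic order, and they are served $m$ at a time. ∎

For $s\in\mathbb V$ and $v\in\bar{\mathcal A}$, define

$$\ell_m(s,v)=\min\sum_{t=1}^{l}\Big\lceil \frac{d_{v_t}}{m}\Big\rceil,\qquad T_m=1+\max_{s,v}\ell_m(s,v).$$

The minimum is over paths $v_0,\dots,v_l=v$ in $\mathcal G_{\mathcal A}$, $l\ge0$, with $s\in N_{v_0}\cup\{v_0\}$. It is infinite if there is no such path. For $m=N$, the sum is the number of edges of the path. Considering normal and captured $s$ separately shows that $T_m$ is finite exactly under the following condition.

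**Condition (C).** The graph $\mathcal G_{\mathcal A}$ is strongly connected, and every agent of $\bar{\mathcal B}$ has a normal out-neighbor.

**Theorem 1.** Under Assumptions 1 and 2, run the averaging version with any budget $m\ge1$ on any digraph, against any number of Byzantine agents. With probability at least $1-\delta$, the following hold.

(a) If $\mathcal G_{\mathcal A}$ is strongly connected, resilient consensus is achieved.

(b) If (C) holds, then for all $k\ge T_m$ every normal agent has $y_i(k)=\bar x$ and selects no in-neighbor. Hence $x_i(k)\to\bar x$. If $\epsilon=1$, then $x_i(k)=\bar x$ for all $k\ge T_m$.

*Proof.* Work on $\mathcal E$, where safety holds by Proposition 2.

(a) The sets $K_i(k)$ increase, so they reach final values $K_i^\infty$ in finite time. Consider an edge from $j$ to $i$ in $\mathcal G_{\mathcal A}$. Either $i$ stops, in which case $K_i^\infty=\mathbb V$, or it selects $j$ infinitely often. In both cases $K_j^\infty\subseteq K_i^\infty$. By strong connectivity, all final sets coincide. The targets are therefore eventually one common constant, to which (1) converges.

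(b) Fix $s$ and $v$, and take a minimizing path. We have $s\in K_{v_0}(1)$. Suppose $s\in K_{v_{t-1}}(k)$. During the $\lceil d_{v_t}/m\rceil$ steps starting with step $k$, agent $v_t$ either has stopped or selects $v_{t-1}$. In both cases

$$s\in K_{v_t}\big(k+\lceil d_{v_t}/m\rceil\big).$$

Summing along the path gives $s\in K_v(1+\ell_m(s,v))$. Thus $K_v(T_m)=\mathbb V$. ∎

We now return to the graph and attack conditions of [1, Theorem 1].

**Theorem 2.** Under Assumptions 1 and 2, let $\mathcal G_{pre}$ be $(F+1)$-robust and the attack $F$-local. For every budget $m\ge1$, each of the following holds with probability at least $1-\delta$.

(a) If $\mathcal G_{pre}$ is undirected, the averaging version achieves resilient consensus on $\bar x$, and Theorem 1(b) applies with $T_m\le(F+3)N$.

(b) Whether $\mathcal G_{pre}$ is directed or not, the quorum version achieves resilient consensus. All normal targets equal one constant after finitely many steps.

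*Proof.* (a) Proposition 1 gives (C). For given $s$ and $v$, choose a normal neighbor $v_0$ of $s$ and a shortest path from $v_0$ to $v$ in $\mathcal G_{\mathcal A}$. A normal agent is adjacent to at most three vertices of this path, since otherwise it would provide a shortcut. Each vertex of the path has at most $F$ captured neighbors. Therefore

$$T_m\le T_1\le 1+3N+F(N-1)\le(F+3)N.$$

(b) Work on $\mathcal E$, and let $S$ be as in Proposition 1. The lists of normal agents increase and have at most $|\Sigma|$ entries, so they become constant. No agent stops selecting. By Proposition 2, the final lists are nested along the edges of $\mathcal G_{\mathcal A}$.

Consequently, all members of $S$ have the same nonempty final set $K_i=K^*$. Every normal agent $v$ is reachable from $S$, so it eventually holds the final lists of all members of $S$. We claim that $J_v=K^*$ from then on.

Let $s\in K^*$. Then $s\in K_v$, and $v$ holds the slots $(u,0)$ and $(u,s)$ for all $u\in S$. Since $S$ is closed, $s\in J_v$.

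Conversely, let $s\in J_v$, with witness $U$. The records held by $v$ are genuine, so $U$ is closed in $\mathcal G_{pre}$ and contains some $u\in S$. By Lemma 1, the slot $(u,s)$ is open. Since $u$ is never captured, it released this token itself. Hence $s\in K_u\subseteq K^*$.

All normal targets thus become the mean of $x_s(0)$ over $K^*$. Agreement follows from (1), and safety from Proposition 2. ∎

**Remark 2.** In Theorem 2(a), the attack has no influence on the consensus value, and neither the graph condition nor the time bound depends on the dimension $n$. In Theorems 1(a) and 2(b), the attack can affect which true initial values are averaged and when the targets settle.

**Remark 3.** CNS uses longer packets than ASNS. In the averaging version, a list contains $O\big((N^2+n)\sum_u(d_u+1)\big)$ field elements once zero blocks are omitted. In the quorum version, $N^2$ is replaced by $N^3$. In the finite mode, an element needs $O(\log(Nn/\delta))$ bits, or the word length of a state coordinate if that is larger. The failure bound $\delta$ covers the entire infinite run.

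### C. Sharpness of the Conditions

In the *silent attack*, all agents of $\bar{\mathcal B}$ are captured at time $1$ and send nothing afterwards. The bounds below allow protocols to know the graph and to use all candidate links in every step.

**Proposition 3.** Fix $\mathcal G_{pre}$, $\bar{\mathcal B}$ and any protocol, and consider the silent attack.

(a) If (C) fails, then for some initial states the normal states all converge to $\bar x$ with probability at most $1/2$.

(b) If $1\le k<T_N$, then for some initial states the normal states all equal $\bar x$ at time $k$ with probability at most $1/2$.

*Proof.* Choose $s$ and $v$ maximizing $\ell_N(s,v)$. Compare two runs with the same random numbers whose initial states differ only at $s$. We claim that a normal agent $i$ with $\ell_N(s,i)\ge k\ge1$ has the same memory at time $k$ in both runs.

For $k=1$, this holds because $s\notin N_i\cup\{i\}$. If $\ell_N(s,i)\ge k+1$, then every normal $j\in N_i$ has $\ell_N(s,j)\ge k$, and the other candidates are silent. This proves the claim by induction.

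Thus $x_v(k)$ is the same in both runs for $1\le k<T_N$, and for all $k\ge1$ if (C) fails. The two averages differ, so the two success events are disjoint. ∎

So (C) is necessary and sufficient for exact averaging, and the averaging version with $m=N$ and $\epsilon=1$ is time-optimal. The next theorem concerns the weaker goal of Definition 2.

**Theorem 3.** Let Assumption 1 hold. In each of the following settings there is an undirected graph on which every protocol fails to achieve resilient consensus with probability at least $1/3$, for some initial states and some $F$-local attack.

(a) The graph is $F$-robust, and Assumption 2 holds.

(b) The graph is $2F$-robust, and there is no erasure: capturing an agent reveals the random numbers it drew and the packets it received in step $0$.

*Proof.* Let $\mathcal H_q$ consist of a clique $W$ on $2q-1$ vertices, two independent sets $X_1,X_2$ of size $q$, and one vertex $o$. Join $W$ completely to $X_1$, then $X_1$ to $X_2$, and $X_2$ to $o$. Call $W\cup X_1$ the left side and $X_2\cup\{o\}$ the right side.

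The clique is $q$-robust, because the smaller of two disjoint sets misses at least $q$ of its vertices. Joining a new vertex to at least $q$ old ones preserves $q$-robustness [3]. Indeed, the new vertex alone is $q$-reachable, and for any other pair of sets one deletes the new vertex and uses the old graph. Hence $\mathcal H_q$ is $q$-robust.

(a) On $\mathcal H_F$, the set $X_1\cup X_2$ is $F$-local. Let it attack silently. Then the states in $W$ depend only on initial data of the left side, and the state of $o$ only on initial data of the right side.

Using the same random numbers, consider three runs: all initial states $0$; all initial states $\mathbf 1$; and $0$ on the left with $\mathbf 1$ on the right. Safety in the first two forces $W$ to stay at $0$ and $o$ at $\mathbf 1$ in the third, which violates agreement. The three success events have empty intersection, so one run fails with probability at least $1/3$.

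(b) On $\mathcal H_{2F}$, split each $X_t$ into sets $P_t,Q_t$ of size $F$. Both $P=P_1\cup P_2$ and $Q=Q_1\cup Q_2$ are $F$-local.

Build a virtual network with two copies $(v,0),(v,1)$ of each agent. Copy $(v,b)$ runs the protocol of $v$ from the initial state $b\mathbf 1$, with independent randomness. Partition the copies in two ways.

- The two *straight sheets* are $\{(v,b):v\in\mathbb V\}$ for $b=0,1$.
- The two *crossed sheets* take index $b$ on the left side and $1-b$ on the right side, for $b=0,1$.

From each neighbor $u$, a copy of $v$ hears the packet addressed to $v$ by one copy of $u$. This is the copy in its own crossed sheet if $v\in P$, and the copy in its own straight sheet otherwise. Thus copies of agents outside $P$ hear only their straight sheet. Copies of agents outside $Q$ hear only their crossed sheet, because agents in $W\cup\{o\}$ have no neighbor on the other side.

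Let $(Z,B)$ be a straight sheet with $B=P$, or a crossed sheet with $B=Q$. Give the real agents the initial states and random numbers of $Z$. We show that an adversary capturing $B$ at time $1$ can make every normal agent behave as its copy in $Z$.

The real packets of step $0$ already agree with those sent in $Z$, since they depend only on the sender's initial data. The adversary simulates both copies of every agent in $B$ and all remaining copies outside $Z$. It learns the step-$0$ random numbers of the captured agents and draws the other random numbers of the simulation itself.

A simulated copy that hears a normal member of $Z$ must be a copy of an agent in $B$. The packet it needs is therefore addressed to a captured agent. The adversary has this packet, even for step $0$, because nothing is erased. It can thus run the simulation and send, on behalf of $B$, the packets of the copies in $Z$. By induction on the step, the normal agents behave as claimed.

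Apply this to the two straight sheets and to the crossed sheet with index $0$ on the left. Safety in the first two executions keeps $(w,0)$ at $0$ for $w\in W$, and keeps $(o,1)$ at $\mathbf 1$. These copies are normal in the third execution, so agreement fails there. Again the three success events have empty intersection. ∎

**Remark 4.** Part (b) also covers deterministic protocols with erasure, because the adversary can recompute step $0$ from the initial states. For scalar states, W-MSR succeeds under $F$-local Byzantine attacks on every $(2F+1)$-robust graph [3]. Under Assumption 1, the least robustness that guarantees scalar resilient consensus is therefore exactly $2F+1$ without erasure. With Assumption 2, it is exactly $F+1$, in every dimension.

## V. Example and Discussions

### A. Performance on a Graph of Low Robustness

Join two cliques of size $2F+1$ by a perfect matching. Neither clique is $2$-reachable, so the graph is not $2$-robust and [1, Theorem 1] does not apply.

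An $F$-local attack captures at most $F$ agents in each clique, since any $F+1$ of them have a common neighbor. Some matching edge therefore has two normal ends, and (C) holds. After step $0$, the ends of this edge together know all initial states. Each value then reaches every normal agent along at most two normal edges. All degrees are $2F+1$, so

$$T_N\le3,\qquad T_1\le4F+3.$$

For $F=2$ and $\epsilon=1$, the normal agents of this ten-agent network reach $\bar x$ by time $11$, with one in-neighbor per step after step $0$.

### B. Comparison with Existing Results

| Method | Attack | Graph condition | Resources assumed |
|---|---|---|---|
| W-MSR [3] | $F$-local Byzantine, scalar states | $(2F+1)$-robust | knowledge of $F$ |
| Averaging with recovery [7] | identical false messages to all neighbors | $\mathcal G_{\mathcal A}$ strongly connected, plus detector conditions | two-hop topology; secure sharing or local redundancy |
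| Signed consensus [9] | at most $F$ Byzantine agents in total | unique source component, of size at least $F+1$, after any deletion of at most $F$ agents | signatures with known public keys; known graph |
| ASNS [1] | $F$-local Byzantine | undirected, $(F+1)$-robust | attack-free start; correct detection; broadcast; leader and eigenvector |
| Theorem 2 | $F$-local Byzantine | $(F+1)$-robust, directed or not | Assumptions 1 and 2; knowledge of $N$ and $F$ |
| Theorem 1 | any Byzantine set | $\mathcal G_{\mathcal A}$ strongly connected; (C) for the average | Assumptions 1 and 2; knowledge of $N$ |

The results of [3] and [9] also apply when attackers are present from the outset, and their safety refers to the initial values of normal agents only. CNS does not cover that situation. When the start is attack-free, Theorem 3(b) shows that no filter or detector using only the candidate links, without prior keys or erasure, can match Theorem 2.

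## VI. Conclusion

A private attack-free initial exchange, followed by erasure, can replace the detector, the broadcast and the global computation in active neighbor selection. The resulting strategy tolerates $F$-local Byzantine attacks on all $(F+1)$-robust digraphs, with one in-neighbor per step after the initial exchange. It recovers the exact initial average precisely when (C) holds. Neither the robustness level nor the erasure assumption can be dropped. Shorter certificates, and an exact graph condition for consensus without a prescribed value, remain open.
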